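# Size Bounds for Converting Explicit AND/OR Structures while Preserving Ordered Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a structure must be in order to have the same $c$ best solutions as a given AND/OR DAG with $m$ edges. Let $d=\lceil \log c/\log m\rceil$. Under tree based semantics, unfolding the DAG can take exponential space. We show that, for $2\le d\le 2^{\sqrt{\log m}}$, the smallest suitable AND/OR tree has worst case size $m^{\log_2 d\pm O(1)}$, and the smallest suitable ordinary (OR) graph has worst case size $m^{\log_3 d\pm O(1)}$. Both sizes are $m^{\Theta(\log d)}$ for $2\le d\le m$. The upper bounds come from a conversion that does not need to enumerate the $c$ solutions. The lower bounds are unconditional, and hold even if only the sorted list of costs has to be preserved.

We also compare the two solution semantics. For infinitely many $c$, there is a DAG with $O(\log^2c)$ edges whose $c$ best costs under default semantics require $c-1$ edges under tree based semantics. In the opposite direction, $O(m\log^3c)$ edges always suffice.

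## 1. Introduction

AND/OR structures describe problems that decompose into choices and subproblems, as in planning, parsing and dynamic programming. Many applications need the $c$ cheapest solutions in order, and the available methods depend on the shape of the structure. Eppstein (1998) treats ordinary graphs. Elliott (2007) and Huang and Chiang (2005) combine ordered lists at the nodes of a DAG. Nielsen, Pretolani, and Andersen (2006) rank hyperpaths. Later work covers graphs of bounded treewidth (Eppstein & Kurz, 2017) and decomposable circuits (Amarilli, Bourhis, Capelli, & Monet, 2024).

Ghosh, Sharma, Chakrabarti, and Dasgupta (2012) give the top-down algorithms ASG and LASG, and prove them correct for AND/OR trees. For DAGs they distinguish two semantics. Under *default semantics* a shared OR node makes one choice, while under *tree based semantics* each of its occurrences chooses separately. Their compact representation of a solution, the *signature*, cannot record separate choices. They therefore unfold the DAG into a tree by a procedure named ConvertDAG, and ask whether the resulting explosion in space can be contained (their Section 4.2.3). They also remark that methods for ordinary graphs do not appear to carry over directly.

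In this paper we determine how far any replacement for ConvertDAG can go. Let $m$ be the number of edges of the input, and let $d=\lceil\log c/\log m\rceil\ge2$.

a. Under tree based semantics, the $c$ best solutions fit in an AND/OR tree of size $m^{\log_2d+8}d^{O(\log d)}$, and in an OR graph of size $m^{\log_3d+8}d^{O(\log d)}$. For comparison, an explicit list has up to $m^d$ entries.

b. For $d\le2^{\sqrt{\log m}}$, both exponents are optimal up to an additive constant. In particular, neither conversion can be polynomial in $m$ and $\log c$.

c. Conversion from default to tree based semantics can require $c-1$ edges, even when $m=O(\log^2c)$. The reverse conversion needs only $O(m\log^3c)$ edges, and yields a DAG in which signatures can describe the $c$ best solutions.

The closest earlier results preserve *all* solutions. Depth reduction (Hyafil, 1979; Valiant, Skyum, Berkowitz, & Rackoff, 1983) turns a circuit of size $m$ and degree $\Delta$ into a formula of size $(m\Delta)^{O(\log\Delta)}$. Beame, Li, Roy, and Suciu (2013) give a related conversion to decision diagrams. In our setting $\Delta$ is the size of a solution tree, which can be exponential in $m$. Our main new step replaces $\Delta$ by $d$. After that step we use classical decompositions of trees, by centroids and by separating paths (Ellis, Sudborough, & Turner, 1994).

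Superpolynomial separations are known for monotone computation (Shamir & Snir, 1980; Hrubeš & Yehudayoff, 2016) and in knowledge compilation (Razgon, 2016). Komarath, Pandey, and Rahul (2022) show that treedepth and pathwidth govern the monotone formula and branching program sizes of homomorphism polynomials. The same parameters bound the search spaces of Dechter and Mateescu (2007). Our lower bounds follow this width based approach, with two differences. The earlier bounds require the same polynomial or Boolean function, whereas our target only has to begin with the same list of numbers. Also, our instances are sparse enough to give the exact leading term of the exponent in terms of edges. The use of Sidon sets in (c) comes from monotone circuit complexity (see Gashkov & Sergeev, 2012).

Section 2 gives the definitions. Section 3 presents the conversions, and Section 4 the matching lower bounds. Section 5 compares the two semantics, and Section 6 concludes. The proofs are in the appendices.

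## 2. Definitions

An AND/OR DAG has a root $v_R$, AND nodes, OR nodes and terminal nodes. Nodes and edges carry non-negative costs. The edges leaving a node are ordered. We allow parallel edges, since subdivision removes them. The *size* of a DAG is its number of edges. In an *AND/OR tree* every node has at most one incoming edge. An *OR graph* is a DAG without AND nodes. Logarithms have base 2 unless indicated.

**Definition 2.a [Solutions]** Under *tree based semantics*, a terminal has one solution, itself. A solution of an OR node consists of one outgoing edge and a solution of its head. A solution of an AND node consists of all outgoing edges and a solution of the head of each. Thus a solution is a tree of *occurrences* of nodes, and its cost is the sum over all node and edge occurrences. Under *default semantics*, all occurrences of an OR node must choose the same edge. A solution of the DAG is a solution of $v_R$. □

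We use tree based semantics unless stated otherwise. A *context* $K$ is a solution with the sub-solution at one occurrence removed, and $K[T]$ is the result of filling this hole with $T$. By acyclicity, two occurrences of one node are never nested.

**Definition 2.b [Reproduction]** $G'$ *reproduces $G$ up to rank $c$* if their $i$-th smallest solution costs, counted with multiplicity, agree for every $i\le c$ for which $G$ has an $i$-th solution. The reproduction is *faithful* if there is a cost preserving injection from the solutions of $G'$ to those of $G$ whose image contains $c$ cheapest solutions of $G$ (all of them, if there are fewer). □

Let $\mathrm{Tree}(m,c)$ be the least $s$ such that every DAG of size at most $m$ is reproduced up to rank $c$ by an AND/OR tree of size at most $s$. Define $\mathrm{Graph}(m,c)$ in the same way for OR graphs. Reading AND as series composition and OR as parallel composition shows that $\mathrm{Graph}(m,c)\le\mathrm{Tree}(m,c)$.

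For the upper bounds we put the input in *normal form*: all costs lie on OR edges, OR nodes have at most two edges, and AND nodes have exactly two. Splitting nodes and inserting unary OR nodes achieves this with a cost preserving bijection of solutions. We write $n$ for a bound on the resulting number of nodes, with $2\le m\le n=O(m)$.

**Definition 2.c [Rank]** Order the solutions of each node by cost. At an OR node, break ties by the chosen edge and then by the sub-solution. At an AND node, break ties by the first sub-solution and then by the second. Call this order $\prec$. The *rank* $\rho(S)$ is the position of $S$ in it, starting from 1. □

Replacing a sub-solution by an earlier one makes the whole solution earlier. Such replacements can be made independently at non-nested occurrences, which gives the following familiar inequality.

**Property 2.1** *If $T_1,\dots,T_k$ are the sub-solutions at pairwise non-nested occurrences of $S$, then $\rho(S)\ge\prod_i\rho(T_i)$.*

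### 2.1 Example

Take AND nodes $v_1,\dots,v_t$, where $v_i$ has two edges to $v_{i+1}$. Let $v_{t+1}$ be an OR node that chooses between costs 0 and 1. Under default semantics there are two solutions, of costs $0$ and $2^t$. Under tree based semantics the list starts with one solution of cost 0 and $2^t$ solutions of cost 1.

ConvertDAG creates more than $2^t$ edges here. However, a tree of size $O(t)$ reproduces the DAG up to rank $2^t+1$. Its root either stops at cost 0, or pays 1 and enters an AND of $t$ free binary choices. A good conversion may therefore do more than replicate nodes.

## 3. Converting AND/OR DAGs to Trees and OR Graphs

### 3.1 Existing Bottom-Up Evaluation

The method of Elliott (2007) keeps the $c$ best solutions of every node and discards the others. We keep lists whose length is polynomial in $m$ and $d$. Entries that do not fit are packed into one object, which is then handled as a single entry. We show that every such packing certifies a factor $n$ in rank. Hence a solution of rank at most $c$ involves at most $d$ packings.

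### 3.2 Bottom-Up Evaluation with Overflow

**Definition 3.d [Blocks and Items]** A *block* at a node $u$ is a nonempty set of solutions of $u$ created by the procedure below. It has a positive *level*. An *item* of level 0 at $v$ is a set containing one solution of $v$. An item of level $j\ge1$ at $v$ is a set $K[X]=\{K[T]:T\in X\}$ of solutions of $v$, where $X$ is a block of level $j$. A block is itself an item, with the trivial context. □

**Procedure Pack$(G,c)$.** Put $B=6d^2n^3$. For a terminal $v$, let the list $L(v)$ consist of its single item of level 0. Process the other nodes $v$, children first, as follows.

1. Form the *candidates*. At an OR node, prefix each item of a child with the edge to that child. At an AND node, combine each pair of items of the two children in which at least one item has level 0. Every candidate is an item at $v$.
2. For each $j$, sort the candidates of level $j$ by their $\prec$-least elements and keep the first $B$. The union of the others, if there are any, becomes an *overflow block* of level $j+1$.
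3. At an AND node, for all $j_1,j_2\ge1$, collect the solutions whose two parts lie in items of the children of levels $j_1$ and $j_2$. If this set is nonempty, it becomes a *fork block* of level $j_1+j_2+1$.
4. Let $L(v)$ consist of the kept candidates and the new blocks of level at most $d$.

All sets are stored through pointers to their constituents. These pointers form a DAG of the following kind.

**Definition 3.e [Graded DAG]** In a *graded DAG*, every node has a level in $\{0,\dots,d\}$ and only OR edges have costs. An OR node of level 0 has edges only to a terminal. An OR node of level $j\ge1$ has edges only to AND nodes of level $j$. An AND node has one or two children, which are OR nodes, and its level is one more than the sum of theirs. □

Every solution of a node of level $j$ has exactly $j$ AND occurrences.

**Theorem 3.1** *Using $(md)^{O(1)}$ operations, Pack yields a graded DAG with $O(md^2)$ nodes, $O(m^7d^5)$ edges and at most $d+1$ designated OR nodes. The solutions of the designated nodes together map injectively, preserving cost, to solutions of $G$. The image contains every solution of rank at most $c$.*

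Here an addition or comparison of costs counts as one operation. The proof is in Appendix A.

### 3.3 Complexity of the Conversions

A tree with $s$ vertices has a vertex whose removal leaves parts of size at most $s/2$. It also has a path whose removal leaves parts of size at most $s/3$. An AND/OR tree can guess such a vertex, and an OR graph can walk along such a path. Appendix B carries this out without duplicating any solution.

**Theorem 3.2** *Let $G$ have size at most $m$, and let $d=\lceil\log c/\log m\rceil\ge2$. Under tree based semantics, $G$ is faithfully reproduced up to rank $c$ by*

a. *an AND/OR tree of size at most $m^{\log_2d+8}\,d^{O(\log d)}$, and*

b. *an OR graph of size at most $m^{\log_3d+8}\,d^{O(\log d)}$.*

*Each can be built with a number of operations within a factor $(md)^{O(1)}$ of its size bound.*

For example, the best $2^m$ solutions always fit in a tree of size $m^{O(\log m)}$.

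## 4. Lower Bounds for Trees and OR Graphs

**Definition 4.f [The DAG $G(H,a)$]** Let $H$ be a rooted tree with $k$ vertices, let $a\ge2$, and put $\ell=ak$. The graph $W$ has the *positions* $(i,y)$, for $1\le i\le a$ and $y\in H$, as its vertices. The positions with the same $y$ form a clique, called a *column*. The positions with the same $i$ form a copy of $H$, called a *row*. For $x\in\{0,1\}^{V(W)}$, put

$$f(x)=\sum_{pq\in E(W)}\gamma(pq,x_p,x_q),$$

where the $4|E(W)|$ values of $\gamma$ are distinct powers of 3. Note that $f$ is injective.

For $y\in H$ and $\xi\in\{0,1\}^a$, create OR nodes $O(y,i,\xi)$ for $1\le i\le a$, and a node $A(y,\xi)$.

- The node $O(y,i,\xi)$ chooses the bit at $(i,y)$. Unless $y$ is the root, it pays the term of the row edge to the parent of $y$, whose bit is $\xi_i$. It overwrites $\xi_i$ by the chosen bit, giving $\xi'$. It then moves to $O(y,i+1,\xi')$, or to $A(y,\xi')$ if $i=a$.
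- The node $A(y,\xi)$ pays the terms inside column $y$. It is an AND node with a child $O(y',1,\xi)$ for each child $y'$ of $y$, or a terminal if $y$ is a leaf.

The root of $G(H,a)$ chooses between $O(y_0,1,0^a)$, where $y_0$ is the root of $H$, and a terminal of cost $2\max f+1$. □

This DAG has size at most $4\ell2^a$. It has one solution of cost $f(x)$ for each $x$, and one further expensive solution. No node occurs twice in a solution, so the two semantics agree on it.

**Theorem 4.1** *Let $h\ge1$, and let $G'$ reproduce $G(H,a)$ up to rank $2^\ell+1$. Then $G'$ has at least $2^{ah}$ edges in each of the following cases.*

a. *$G'$ is an AND/OR tree, and $H$ is a path with $2^{h+1}-2$ vertices.*

b. *$G'$ is an OR graph, and $H$ is the complete ternary tree with $h$ levels, which has $(3^h-1)/2$ vertices.*

Together with Theorem 3.2, this gives our main result. Both proofs are in Appendix C.

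**Theorem 4.2** *Let $m$ be sufficiently large and $d=\lceil\log c/\log m\rceil$. If $2\le d\le2^{\sqrt{\log m}}$, then*

$$\mathrm{Tree}(m,c)=m^{\log_2d\pm O(1)}\qquad\text{and}\qquad\mathrm{Graph}(m,c)=m^{\log_3d\pm O(1)}.$$

*If $2\le d\le m$, both quantities are $m^{\Theta(\log d)}$. All implied constants are absolute.*

## 5. Ramifications on Default Semantics

One OR node with $c$ edges reproduces any list of $c$ costs. For an input under default semantics, this can be optimal to within one edge. Thus Theorem 3.2 has no analogue for that semantics.

**Theorem 5.1** *For every $c=2^\ell+1$ with $\ell\ge1$, there is a DAG of size $O(\log^2c)$ with the following property. Any AND/OR DAG whose tree based solutions reproduce its default solutions up to rank $c$ has at least $c-1$ edges.*

The opposite conversion is cheap, provided that the target may be a DAG.

**Theorem 5.2** *For $c\ge2$, the tree based solutions of a DAG of size $m$ are faithfully reproduced up to rank $c$ by a DAG of size $O(m\log^3c)$ in which no node occurs twice in any solution.*

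The two semantics agree on the resulting DAG, and every participation count (the number of occurrences of a node in a solution) is at most 1. A signature therefore never has to record two choices at one node, which was the obstacle identified by Ghosh et al. (2012). Appendix D proves both theorems.

## 6. Conclusion

Under tree based semantics, the explosion of ConvertDAG can be avoided when only the best solutions are needed. For $c=m^d$ with fixed $d$, the optimal exponent is $\log_2d\pm O(1)$ for trees and $\log_3d\pm O(1)$ for OR graphs. These are worst case bounds on size, and we make no claim about practical running time. The additive constants in the exponents, and the best power of $\log c$ in Theorem 5.2, remain open.

## Appendix A. Proof of Correctness of Procedure Pack

The candidates and fork blocks at a node partition the solutions whose immediate parts lie in the lists of its children. By induction, the items of each $L(v)$ are pairwise disjoint. Also, each node has at most $d$ blocks of any level $j\le d$.

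**Lemma A.1** *Every solution in a block of level $j$ has rank at least $n^{j+1}$. This includes the blocks dropped in Step 4.*

**Proof.** We use induction in the order of processing. For a fork block, Property 2.1 gives rank at least $n^{j_1+1}n^{j_2+1}$, as required.

Let $S$ lie in the overflow of the candidates of level $j$, where $0\le j\le d$. Put $R=\rho(S)$ and suppose that $R<n^{j+2}$. The least elements of the $B$ kept candidates all precede $S$. If $j=0$, this gives $R>B\ge n^2$, a contradiction.

If $j\ge1$, write the kept candidates as $K_i[X_i]$, where $X_i$ is a block at $u_i$. Consider the pairs $(i,T)$ in which $T$ is a solution of $u_i$ with $2\le\rho(T)\le n^{j+1}$. By induction, $\rho(\min X_i)\ge n^{j+1}$. So there are $B(n^{j+1}-1)\ge Bn^{j+1}/2$ pairs, and each satisfies

$$K_i[T]\preceq K_i[\min X_i]\prec S.$$

Fix $S'\prec S$, and count the pairs with $K_i[T]=S'$. The hole of $K_i$ must be an occurrence in $S'$ whose sub-solution has rank at least 2. Occurrences of one node are non-nested, so by Property 2.1 each node has at most $\log R$ such occurrences. The occurrence determines $K_i$ and $T$, and leaves at most $d$ choices for $X_i$. Since candidates are disjoint, $K_i$ and $X_i$ determine $i$. Therefore

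$$Bn^{j+1}/2\le R\cdot nd\log R<n^{j+3}d(d+2)\log n\le3d^2n^{j+4}.$$

This contradicts $B=6d^2n^3$. □

**Lemma A.2** *Every solution of $v$ of rank at most $c$ lies in an item of $L(v)$.*

**Proof.** Its immediate parts have rank at most $c$, so by induction they lie in the lists of the children. Hence the solution lies in a kept candidate or a new block. By Lemma A.1, a dropped block contains only ranks of at least $n^{d+2}>c$. □

**Proof of Theorem 3.1.** For each $v$ and $j$, create an OR node $U(v,j)$ of level $j$ with one edge for each item of level $j$ in $L(v)$. Create another, $P(v,j)$, with one edge for each overflowing candidate of level $j$. Omit OR nodes without edges. The edge for $K[X]$ has the cost of $K$ and leads to an AND node for $X$. The edge for a single solution has its cost and leads to a terminal.

The AND node of an overflow block of level $j+1$ at $v$ has the single child $P(v,j)$. The AND node of a fork block has the children $U(u_1,j_1)$ and $U(u_2,j_2)$, where $u_1,u_2$ are the children of $v$. This DAG is graded.

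All unions involved are disjoint. By induction, the solutions of each new node correspond bijectively, with equal costs, to the set that it stands for. Designate the nodes $U(v_R,j)$ and apply Lemma A.2.

For each node and level there are at most $d$ blocks, $B+d$ items and $2(B+d)^2$ candidates. This gives $O(nd^2)$ nodes and $O(ndB^2)=O(m^7d^5)$ edges.

Finally, keep each $L(v)$ sorted by least elements, and store their costs. The least element of a candidate or block is composed of least elements of items of the children. So each comparison under Definition 2.c takes $O(1)$ operations. □

## Appendix B. Conversion of Graded DAGs

Fix a graded DAG with $N$ nodes and $M$ edges.

**Definition B.g [Pieces and Splits]** Let $o$ be an OR node and $Z$ a sequence of AND nodes. A *piece of type* $(o;Z)$ is a partial solution of $o$ whose unexpanded non-terminal occurrences, from left to right, are the members of $Z$. Its cost is the sum over its edges. Its *weight* is its number of expanded AND occurrences. The weight equals the level of $o$ minus the sum of the levels in $Z$, so it depends only on the type. We consider only types of non-negative weight, and these have $|Z|\le d$.

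A *split* of $(o;Z)$ consists of an AND node $z$, with children $o_1,o_2$, and a factorization $Z=Z_0Z_1Z_2Z_3$. It has the *upper type* $(o;Z_0zZ_3)$ and the *lower types* $(o_1;Z_1)$ and $(o_2;Z_2)$. If $z$ has one child, then $Z_2$ is empty and the second lower type is absent. □

A type has at most $N(d+1)^3$ splits. Cutting a piece at a marked expanded AND occurrence gives a split, together with one piece of each of its types. This correspondence is bijective, and costs add.

A piece of weight 0 is a single edge. So the pieces of a type of weight 0 can be represented by one OR node with at most $M$ edges. Below, we omit every alternative that uses a type found to have no pieces.

**Lemma B.1** *The pieces of any type correspond bijectively, with equal costs, to the solutions of an AND/OR tree of size at most $M\,(7N(d+1)^3)^{\lfloor\log_2d\rfloor+1}$.*

**Proof.** Let the weight be $s\ge1$. In a piece, consider the AND occurrences that have more than $s/2$ expanded AND occurrences at or below them. They form a nonempty chain. Its lowest member is the unique occurrence whose split has upper weight less than $s/2$ and lower weights at most $s/2$.

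Form an OR over all splits with these weights. Below each, form an AND of recursively built trees for its types. Every piece is obtained exactly once. If $F\ge1$ bounds the size for weights at most $s/2$, then the new size is at most $N(d+1)^3(4+3F)\le7N(d+1)^3F$. Weight 0 is reached within $\lfloor\log_2d\rfloor+1$ rounds. □

**Lemma B.2** *The pieces of any type $\tau$ correspond bijectively, with equal costs, to the source-to-sink paths of an OR graph $\Gamma(\tau)$ of size at most $M\,(O(Nd^3))^{\lfloor\log_3d\rfloor+1}$.*

**Proof.** Let $\tau=(o;Z)$ have weight $s\ge1$. Call a type *heavy* if its weight exceeds $s/3$. Call an occurrence a *junction* if it has two heavy lower types. A piece of type $\tau$ has at most one junction, since two would give three disjoint heavy parts.

We first build a graph $\Sigma$ for pieces without junctions. It has a sink. It also has a node $(y;Y)$ for every non-terminal $y$ and contiguous subsequence $Y$ of $Z$ such that the level of $y$ minus the levels in $Y$ lies in $(s/3,s]$.

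- If $y$ is an OR node, each edge $y\to z$ gives an edge $(y;Y)\to(z;Y)$ of the same cost.
- If $y$ is an AND node, consider each factorization of $Y$ among its children that gives at most one heavy type. Connect $(y;Y)$ to the node of that type, or to the sink if there is none. The connection is an edge of cost 0 followed, in series, by fresh copies of $\Gamma$ for the non-heavy types.

By induction on the level, for every OR node $y$ the paths from $(y;Y)$ to the sink correspond to the junction-free pieces of type $(y;Y)$.

Now take $\Sigma$ and a copy $\Sigma^{\rm rev}$ with all edges reversed. The source of $\Gamma(\tau)$ is the copy of the sink in $\Sigma^{\rm rev}$, and its sink is the sink of $\Sigma$. Add an edge of cost 0 from the source to the node $\tau$ of $\Sigma$. This accounts for the junction-free pieces of type $\tau$.

Next consider each split of $\tau$ with two heavy lower types $\tau_1,\tau_2$. Its upper type $\tau_0$ has weight less than $s/3$. Join $\tau_1$ in $\Sigma^{\rm rev}$ to $\tau_2$ in $\Sigma$ by a fresh copy of $\Gamma(\tau_0)$. Both lower types have weight less than $2s/3$, so their pieces are junction-free. Thus every piece with a junction is obtained exactly once. Delete the nodes that lie on no source-to-sink path.

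The construction uses $O(Nd^3)$ recursive copies, each for weight at most $s/3$, and $O(Md^2+Nd^3)$ other edges. The bound follows. □

**Proof of Theorem 3.2.** Apply Lemma B.1 or Lemma B.2 to each designated node of Theorem 3.1, with $Z$ empty. Join the results under a new OR root, and substitute $N=O(md^2)$ and $M=O(m^7d^5)$. The same recurrences bound the number of recursive calls, and each call needs $(md)^{O(1)}$ operations of its own. □

## Appendix C. Proofs of the Lower Bounds

The first lemma removes the unconstrained expensive solutions of the target.

**Lemma C.1** *Suppose that the first $t$ solution costs of $G'$ lie in $[0,\mu]$ and the next exceeds $2\mu$. Deleting OR edges and unreachable nodes gives a DAG with exactly these $t$ solutions.*

**Proof.** The *slack* of an OR edge is the cost of the best solution of its tail that uses the edge, minus the cost of the best solution of its tail. Any solution costs the optimum plus the slacks of its edge occurrences. Delete the edges of slack greater than $\mu$. The first $t$ solutions survive, and so do all edges of slack 0.

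We show that every surviving solution costs at most $\mu$, by induction on its number of edge occurrences of positive slack. If there are none, it is optimal. Otherwise take a lowest one, and replace the sub-solution at its tail by an optimal one. This saves at most $\mu$, and the result costs at most $\mu$ by induction. So the original solution costs at most $2\mu$, and hence at most $\mu$. □

We apply Lemma C.1 to the structure $G'$ of Theorem 4.1. Since $f$ is injective, its solutions can now be identified, through their costs, with the $2^\ell$ assignments $x$.

**Lemma C.2** *Let $x(s,t)$ be assignments indexed by a product set, with $f(x(s,t))=\varphi(s)+\psi(t)$. Then the restriction of $x(s,t)$ to any clique of $W$ depends only on $s$ or only on $t$.*

**Proof.** Fix $(s_0,t_0)$. We have

$$f(x(s,t))+f(x(s_0,t_0))=f(x(s,t_0))+f(x(s_0,t)),$$

and neither addition has a carry in base 3. For an edge $pq$, let $u(s,t)\in\{0,1\}^4$ be the unit vector indicating the value of $(x_p,x_q)$. Comparing digits gives

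$$u(s,t)=u(s,t_0)+u(s_0,t)-u(s_0,t_0).$$

If some $u(s,t_0)$ and some $u(s_0,t)$ both differed from $u(s_0,t_0)$, the right side would have a negative entry. So one of these two families is constant, and $u$ depends on one argument only.

Every position lies on an edge. Hence each position depends on at most one argument, and adjacent positions cannot depend on different arguments. This proves the claim for cliques. □

Call a position *fixed* at a node or edge of $G'$ if it has the same value in all solutions through that node or edge. If $ah$ positions are fixed there, at most $2^{\ell-ah}$ solutions pass through it. It therefore suffices to find, in every solution $S$, an edge at which $ah$ positions are fixed. In a tree such a node also suffices, since it cannot be the root and so has its own incoming edge.

**Proof of Theorem 4.1(a).** The solutions through a node $u$ form the product of the parts below $u$ and the parts outside it. By Lemma C.2, a position that is not fixed at $u$ depends on just one of these. We call it *inner* or *outer* at $u$ accordingly. No inner position is adjacent to an outer one. Fix a solution $S$.

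*Claim 1. Each column $y$ is fixed at some node $\lambda(y)$ of $S$.*

Descend from the root, maintaining that no position of the column is outer. At an OR node, follow $S$. The outside parts do not change, so the condition persists. At an AND node, stop if the column is fixed. Otherwise its value can be changed by changing the part below a single child. Some position of the column is then inner at that child, so none is outer there, and we move to that child. At a terminal no position is inner, so the column is fixed.

*Claim 2. If adjacent positions $p,q$ are fixed at nodes $\lambda,\lambda'$ of $S$ respectively, then one of them is fixed at the lowest common ancestor $z$ of these nodes.*

We may assume $z\ne\lambda,\lambda'$. Then $z$ is an AND node with distinct children $u,u'$ at or above $\lambda,\lambda'$. The same solutions pass through $z$, $u$ and $u'$. Suppose that neither position is fixed at $z$. Changing $S$ outside $u$ retains $\lambda$, so $p$ is not outer at $u$. Thus $p$ is inner at $u$. Likewise $q$ is inner at $u'$, and hence outer at $u$. This contradicts adjacency.

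For an interval $I$ of the path $H$ with $|I|\ge2$, let $z(I)$ be the lowest common ancestor of all $\lambda(y)$ with $y\in I$. For some consecutive $y,y'\in I$, the nodes $\lambda(y),\lambda(y')$ have lowest common ancestor $z(I)$. Otherwise all the $\lambda(y)$ would lie below one child of $z(I)$. By Claim 2, in each row one of the two positions in columns $y,y'$ is fixed at $z(I)$.

Start with $I=H$. Remove $y$ and $y'$, and repeat with the longer remaining interval. An interval with at least $2^{g+1}-2$ vertices leaves one with at least $2^g-2$, so $h$ rounds are possible. The nodes $z(I)$ only move downward, and a fixed position remains fixed at descendants. Different rounds use different columns. So at least $ah$ positions are fixed at the last node. □

**Proof of Theorem 4.1(b).** Fix a solution $S$ with nodes $v_0,\dots,v_r$ and edges $e_1,\dots,e_r$. Let $F_t$ be the set of positions fixed at $e_t$. The solutions through any node or edge form a product of prefixes and suffixes, so Lemma C.2 applies to them.

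First, every clique lies in some $F_t$. Its value depends only on the suffix at $v_0$, and only on the prefix at $v_r$. So for some $t$ it depends only on the suffix at $v_{t-1}$ and only on the prefix at $v_t$. It is then constant on the solutions through $e_t$.

Second, let $p\in F_s\cap F_u$ and $s<t<u$. Among the solutions through $e_t$, keeping the prefix of $S$ retains $e_s$, and keeping its suffix retains $e_u$. In both cases $p$ keeps its value. Since $p$ depends on at most one of the two parts, $p\in F_t$.

Thus $F_1,\dots,F_r$ is a path decomposition of $W$. In particular, for $s\le t\le u$, every path of $W$ from $F_s$ to $F_u$ meets $F_t$.

Choose $t(y)$ so that column $y$ lies in $F_{t(y)}$. We claim that every complete subtree $H'$ with $g$ levels has a vertex $y$ for which $F_{t(y)}$ contains, in each row, at least $g$ positions of $H'$. This is clear for $g=1$.

For $g>1$, take such vertices $y_1,y_2,y_3$ in the three subtrees below the root of $H'$, numbered so that $t(y_1)\le t(y_2)\le t(y_3)$. In each row, the path from $y_1$ to $y_3$ stays in $H'$, avoids the second subtree, and meets $F_{t(y_2)}$. This supplies one more position per row, so $y_2$ proves the claim. Taking $H'=H$ gives $ah$ fixed positions at one edge. □

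**Proof of Theorem 4.2.** The upper bounds follow from Theorem 3.2. The factor $d^{O(\log d)}$ is $m^{O(1)}$ in the first range and $m^{O(\log d)}$ in the second.

For the lower bounds, put

$$d'=\min(d,\lfloor\sqrt m\rfloor),\qquad a=\left\lfloor\log\frac{m}{4d'\log m}\right\rfloor.$$

If $H$ has at most $d'-1$ vertices, then $G(H,a)$ has size at most $m$ and $2^\ell\le m^{d-1}<c$. So Theorem 4.1(b) applies with $h=\lfloor\log_3(2d'-1)\rfloor\ge\max(1,\log_3d'-1)$. For $d'\ge3$, Theorem 4.1(a) applies with $h=\lfloor\log_2(d'+1)\rfloor-1\ge\log_2d'-2$. Each gives the lower bound $(m/(8d'\log m))^h$.

In the first range, $d'=d$ and $(8d\log m)^h=m^{O(1)}$, which gives the stated exponents. The bound for trees is trivial when $d=2$. In the second range, $m/(8d'\log m)\ge m^{1/3}$ and the value of $h$ for part (b) is $\Omega(\log d)$. This gives the bound for $\mathrm{Graph}(m,c)$, and hence for $\mathrm{Tree}(m,c)$. □

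## Appendix D. Conversion between the Two Semantics

**Proof of Theorem 5.1.** Put $Q=9^\ell$ and $g_p=1+3^pQ$ for $0\le p<\ell$. Take OR nodes $v_0,\dots,v_{\ell-1}$ and a terminal $v_\ell$ of cost 1, with all other costs 0. The node $v_p$ chooses between $v_{p+1}$ and a DAG of AND nodes with exactly $g_p$ paths to $v_{p+1}$. Repeated doubling and adding builds that DAG with $O(\ell)$ edges.

The default solutions of $v_0$ correspond to $x\in\{0,1\}^\ell$, and have costs

$$C(x)=\prod_pg_p^{x_p}\equiv1+QX+Q^2Y\pmod{Q^3},$$

where $X=\sum_p3^px_p$ and $Y=\sum_{p<q}3^{p+q}x_px_q$. Both $X$ and $Y$ are less than $Q/2$. Add a root that chooses between $v_0$ and a terminal of cost $2\max C+1$. The total size is $O(\ell^2)$.

Suppose that $C(x^1)+C(x^2)=C(x^3)+C(x^4)$. Comparing digits in base $Q$ gives $X_1+X_2=X_3+X_4$ and $Y_1+Y_2=Y_3+Y_4$. Read in base 3, the first equality gives $x^1+x^2=x^3+x^4$ coordinatewise. Since $X^2=2Y+\sum_p9^px_p$, we also get $X_1^2+X_2^2=X_3^2+X_4^2$. Hence $\{x^1,x^2\}=\{x^3,x^4\}$ as multisets. That is, the costs are distinct and form a Sidon set.

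Let $G'$ reproduce these costs, and prune it by Lemma C.1. Call a node *live* if it has two solutions $T\ne T'$. We claim that a live node has only one context from the root. Suppose that it has two, $K\ne K'$. The costs of $K[T]$ and $K'[T']$ have the same sum as those of $K[T']$ and $K'[T]$. The Sidon property forces $K[T]=K'[T]$ and $K[T']=K'[T']$.

The first equality shows that the two holes are at different, and hence non-nested, occurrences. At the hole of $K'$, the solution $K[T']$ therefore has $T$, whereas $K'[T']$ has $T'$. This contradicts the second equality.

It follows that the live nodes form a tree, and that each live AND node has exactly one edge to a live child. So the number of solutions equals the number of OR edges from live nodes to nodes that are not live. Thus $G'$ has at least $2^\ell=c-1$ edges. □

**Proof of Theorem 5.2.** We adapt the standard homogenization of circuits. Put $G$ in normal form, and write $C_{opt}(u)$ for the optimal cost at $u$. In a solution $S$, mark the occurrences whose sub-solutions have rank at least 2. Let $w(S)$ be the number of marked occurrences with no marked descendant. By Property 2.1, every solution of rank at most $c$ has $w(S)\le r=\lfloor\log c\rfloor$.

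Only the solution of rank 1 has $w=0$. At an AND node, the values of $w$ add. At an OR node, $w$ is inherited from the sub-solution, with one exception. Call an edge *non-optimal* if the solution of rank 1 of its tail does not use it. A non-optimal edge followed by a solution of rank 1 has $w=1$.

For every non-terminal $v$ and nonempty interval $I\subseteq\{1,\dots,r\}$, create an OR node $(v,I)$ that stands for the solutions of $v$ with $w=|I|$.

- Let $v$ be an OR node. Each edge $e=(v,u)$ gives an edge from $(v,I)$ to $(u,I)$ of the same cost. If $|I|=1$ and $e$ is non-optimal, it also gives an edge to a fresh terminal, with the cost of $e$ plus $C_{opt}(u)$.
- Let $v$ be an AND node with children $u_1,u_2$. Then $(v,I)$ has an edge of cost $C_{opt}(u_2)$ to $(u_1,I)$, and an edge of cost $C_{opt}(u_1)$ to $(u_2,I)$. For each division of $I$ into a nonempty prefix $I_1$ and a nonempty suffix $I_2$, it also has an edge of cost 0 to a fresh AND node with children $(u_1,I_1)$ and $(u_2,I_2)$.

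Omit all alternatives that have no solutions, including those that refer to $(u,I)$ for a terminal $u$. A new root chooses either a terminal of cost $C_{opt}(v_R)$ or one of the nodes $(v_R,\{1,\dots,j\})$ with $1\le j\le r$.

By the recurrence for $w$, the new solutions correspond bijectively, with equal costs, to the solutions of $G$ with $w\le r$. The size is $O(mr^3)$. Two non-nested occurrences in a solution are separated by an AND node, so they belong to disjoint intervals. Hence no node occurs twice. □

## References

Amarilli, A., Bourhis, P., Capelli, F., & Monet, M. (2024). Ranked enumeration for MSO on trees via knowledge compilation. In *Proc. ICDT*.

Beame, P., Li, J., Roy, S., & Suciu, D. (2013). Lower bounds for exact model counting and applications in probabilistic databases. In *Proc. UAI*.

Dechter, R., & Mateescu, R. (2007). AND/OR search spaces for graphical models. *Artificial Intelligence, 171*.

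Elliott, P. (2007). Extracting the k best solutions from a valued And-Or acyclic graph. Master's thesis, MIT.

Ellis, J. A., Sudborough, I. H., & Turner, J. S. (1994). The vertex separation and search number of a graph. *Information and Computation, 113*.

Eppstein, D. (1998). Finding the k shortest paths. *SIAM Journal on Computing, 28*.

Eppstein, D., & Kurz, D. (2017). K-best solutions of MSO problems on tree-decomposable graphs. In *Proc. IPEC*.

Gashkov, S. B., & Sergeev, I. S. (2012). A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. *Sbornik: Mathematics, 203*.

Ghosh, P., Sharma, A., Chakrabarti, P. P., & Dasgupta, P. (2012). Algorithms for generating ordered solutions for explicit AND/OR structures. *Journal of Artificial Intelligence Research, 44*.

Hrubeš, P., & Yehudayoff, A. (2016). On isoperimetric profiles and computational complexity. In *Proc. ICALP*.

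Huang, L., & Chiang, D. (2005). Better k-best parsing. In *Proc. IWPT*.

Hyafil, L. (1979). On the parallel evaluation of multivariate polynomials. *SIAM Journal on Computing, 8*.

Komarath, B., Pandey, A., & Rahul, C. S. (2022). Monotone arithmetic complexity of graph homomorphism polynomials. In *Proc. ICALP*.

Nielsen, L. R., Pretolani, D., & Andersen, K. A. (2006). Finding the K shortest hyperpaths using reoptimization. *Operations Research Letters, 34*.

Razgon, I. (2016). On the read-once property of branching programs and CNFs of bounded treewidth. *Algorithmica, 75*.

Shamir, E., & Snir, M. (1980). On the depth complexity of formulas. *Mathematical Systems Theory, 13*.

Valiant, L. G., Skyum, S., Berkowitz, S., & Rackoff, C. (1983). Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing, 12*.
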